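# Optimal timing of an imperfect vaccine in an age-structured SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a limited stock of vaccine should be used in an age-structured SIR epidemic with an arbitrary positive continuous contact kernel. Doses go to individuals who have not yet been infected, and they lower susceptibility permanently. For a perfect vaccine, Almeida, Ducasse and Paparelli proved that one should vaccinate at time zero.

We solve the timing problem for imperfect vaccines, with any number of doses per person and with unobserved differences in susceptibility and vaccine response. Once the number of doses for each age is fixed, one schedule minimizes the infections at all ages simultaneously, and a static equation determines it. This schedule may involve waiting. However, the best vaccination at time zero never yields more than twice the optimal number of infections. The factor 2 is sharp, and for each vaccine the worst case is approached in a population without age structure.

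For a single dose whose efficacy is independent of baseline susceptibility, each age is vaccinated in one explicit pulse, and vaccinating at time zero is always optimal if and only if the vaccine is all-or-nothing. In this case we also prove that advancing doses, under any delivery schedule, can at most double the cumulative infections at any time and age.

## 1 Introduction

### 1.1 The SIR model with an imperfect vaccine

The SIR model of Kermack and McKendrick [11] follows an epidemic through the numbers of susceptible, infectious and removed individuals. Almeida, Ducasse and Paparelli [1] recently studied the best use of a stock of vaccine in its age-structured version, assuming that a vaccinated individual can never be infected. The usual way to relax this assumption is the *leaky* model

$$
\begin{cases}
\partial_t S=-S\int_{\mathcal X}\beta(x,y)I(t,y)\,dy-\nu(t,x),\\
\partial_t V=-\varepsilon V\int_{\mathcal X}\beta(x,y)I(t,y)\,dy+\nu(t,x),\\
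\partial_t I=(S+\varepsilon V)\int_{\mathcal X}\beta(x,y)I(t,y)\,dy-\mu(x)I,
\end{cases}\tag{1.1}
$$

with initial datum $(S_0,0,I_0)$. The age $x$ lies in a compact interval $\mathcal X$. The functions $\beta$, $\mu$ and $\nu$ are the rates of transmission, removal and vaccination, and $1-\varepsilon$ is the efficacy of the vaccine. The model of [1] is the case $\varepsilon=0$.

We work with a more general model, which allows $n\ge1$ doses, unobserved heterogeneity, and pulses of vaccination.

Each initially susceptible individual carries an unobserved random vector $a=(a_0,\dots,a_n)$, whose law $\pi$ is the same at all ages. The number $a_j$ is the susceptibility after $j$ doses. We write $\mathbb E$ for the expectation with respect to $\pi$, and set

$$\Delta:=\{s\in[0,\infty]^n:\ s_1\le\dots\le s_n\}.$$

A **campaign** is a Borel family $M=(M_x)_{x\in\mathcal X}$ of probability measures on $\Delta$. An individual of age $x$ draws appointment times $s$ from $M_x$, independently of $a$. The $j$-th dose is given at time $s_j$, provided that $s_j<\infty$ and the individual is still uninfected.

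We call **exposure** the time integral $\Lambda(t,x)$ of the force of infection. Consider an individual whose doses are due at the exposure levels $l\in\Delta$. When the exposure reaches $L$, this individual has been infected with probability

$$
g(l,L):=1-\mathbb E\,e^{-Y(l,L)},\qquad Y(l,L):=a_nL+\sum_{j=1}^n(a_{j-1}-a_j)\min\{l_j,L\}.\tag{1.2}
$$

The $j$-th dose is used with probability $p_j(l):=1-g(l,l_j)$ if $l_j<\infty$, and $p_j(l):=0$ otherwise. The expected number of doses used is $d(l):=\sum_{j=1}^np_j(l)$.

For $s\in\Delta$, let $\Lambda[s,x]\in\Delta$ have entries $\Lambda(s_j,x)$ when $s_j<\infty$, and $\infty$ otherwise. Let $Z(t,x)$ be the cumulative number of new infections. The model is

$$
\begin{cases}
\Lambda(t,x)=\int_0^t\int_{\mathcal X}\beta(x,y)I(\tau,y)\,dy\,d\tau,\\
Z(t,x)=S_0(x)\int_\Delta g\big(\Lambda[s,x],\Lambda(t,x)\big)\,M_x(ds),\\
I(t,x)=I_0(x)+Z(t,x)-\mu(x)\int_0^tI(\tau,x)\,d\tau.
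\end{cases}\tag{1.3}
$$

The campaign uses $N_\infty(x):=S_0(x)\int d(\Lambda[s,x])\,M_x(ds)$ doses at age $x$.

**Remark 1.1.** System (1.1) corresponds to $n=1$, $a=(1,\varepsilon)$ and $M_x(dt)=\nu e^{\Lambda}S_0^{-1}dt$, with the remaining mass placed at $\infty$. Indeed $S=S_0e^{-\Lambda}(1-M_x([0,t]))$, so the constraint $S\ge0$ of [1] says exactly that $M_x$ is a probability measure.

### 1.2 Earlier results on the timing of vaccination

For a perfect vaccine in a homogeneous population, the advantage of early vaccination is classical [10, 13]. Theorem 3 of [1] establishes it for general age structure, by reducing the control problem to the choice of an allocation at time zero. In [1, Remark 1.2], the authors suggest that the principle could fail in variants of the SIR model.

The distinction between leaky and all-or-nothing vaccines, and models with a random response, are discussed in [2, 9, 18]. For imperfect vaccines in multi-group models, Penn and Donnelly [15] proved that infections decrease when the vaccination effort increases. They measure effort by doses distributed at random among all unvaccinated members of a group, which in our notation corresponds to $M_x([0,t])$. Here, as in [1], only doses given to uninfected individuals are charged to the stock. Their theorem therefore does not compare campaigns that are equally costly in our sense.

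Gavish and Katriel [7] showed that a leaky vaccine given before a severe epidemic can be best spent on the least exposed groups, because highly exposed recipients are likely to be infected anyway. Waiting lowers the exposure that a recipient has yet to face, so the same mechanism can favour a delay. We claim no priority for this observation. Our purpose is to find the optimal schedule and the exact worst-case gain from waiting, which to our knowledge were not known.

Delays can also be useful for unrelated reasons, for instance when a better vaccine is expected [5], or when the objective is the duration of the epidemic [3, 14].

We borrow several ideas. Exposure is used as a clock in Sellke's construction [17]. Our comparison principle is Krasnosel'skii's argument for concave operators [12], and it plays the role of the comparison principle in [1]. A convexity argument in favour of non-random vaccination times appears in [6], for boosters in an endemic model. The independent copy used in Lemma 2.4 is a device from the study of adaptivity gaps [4, 8]. Finally, the reduction of a worst case to the simplest network has a model in Roughgarden's theorem on selfish routing [16].

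### 1.3 Optimizing the vaccination campaign

Let $c(x)$ be the cost of an infection at age $x$, for instance the probability of death, and let $Z_\infty:=\lim_{t\to\infty}Z(t,\cdot)$. A stock $K>0$ is available from time zero. With the terminology of [1], where $c\equiv1$, the **Optimal Vaccination Problem** is

$$
\text{(OVP)}\qquad\boxed{\ \mathcal D(K):=\inf\Big\{\int_{\mathcal X}cZ_\infty\ :\ M\text{ a campaign},\ \int_{\mathcal X}N_\infty\le K\Big\}.\ }
$$

A campaign is **immediate** if every $M_x$ is carried by $\Delta^0:=\Delta\cap\{0,\infty\}^n$. The **Initial Vaccination Problem** is

$$
\text{(IVP)}\qquad\boxed{\ \mathcal D^0(K):=\inf\Big\{\int_{\mathcal X}cZ_\infty\ :\ M\text{ immediate},\ \int_{\mathcal X}N_\infty\le K\Big\}.\ }
$$

We shall reduce both problems to a problem about one individual. For $L\ge0$ and $q\in[0,n]$, set

$$
\Psi(L,q):=\inf\Big\{\int g(l,L)\,m(dl)\ :\ m\text{ a probability measure on }\Delta,\ \int d(l)\,m(dl)\le q\Big\}.\tag{1.4}
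$$

This is the least risk of infection that $q$ doses per person can achieve against a given total exposure $L$. Define $\Psi^0$ in the same way, with $\Delta^0$ in place of $\Delta$. Both functions depend only on $\pi$.

### 1.4 Hypotheses and main results

**Assumptions.** The following hold throughout.

- **A.1** $S_0,I_0,\mu,c$ are continuous on $\mathcal X$, with $S_0,\mu,c>0$, $I_0\ge0$ and $I_0\not\equiv0$.
- **A.2** $\beta$ is continuous and positive on $\mathcal X\times\mathcal X$.
- **A.3** $a_0\ge a_1\ge\dots\ge a_n\ge0$, the variable $a_0$ takes values in a compact subset of $(0,\infty)$, and $\mathbb E a_0=1$.

The condition $\mathbb Ea_0=1$ is a normalization. We write

$$\mathcal Az(x):=\int_{\mathcal X}\frac{\beta(x,y)}{\mu(y)}z(y)\,dy,\qquad F(L):=\mathbb E\,e^{-a_0L},\qquad H:=1-F.$$

The first result is preliminary.

**Theorem 1.** *For every campaign, (1.3) has a unique solution with $I\ge0$ locally bounded. The function $\Lambda$ is continuous and strictly increasing in $t$. The final exposure $u:=\lim_{t\to\infty}\Lambda(t,\cdot)$ satisfies $u=\mathcal A(I_0+Z_\infty)$.*

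An **allocation** is a Borel function $q:\mathcal X\to[0,n]$. It reserves $q(x)S_0(x)$ doses for age $x$. The next theorem determines their best timing.

**Theorem 2.** *For every allocation $q$, the equation*

$$u=\mathcal A\big(I_0+S_0\Psi(u,q)\big)\tag{1.5}$$

*has a unique bounded non-negative solution $u_q$. Set $z_q:=S_0\Psi(u_q,q)$.*

1. *Every campaign with $N_\infty\le qS_0$ satisfies $Z_\infty(x)\ge z_q(x)$ for all $x\in\mathcal X$.*
2. *There is a campaign with $N_\infty\le qS_0$ and $Z_\infty=z_q$, in which each $M_x$ is carried by at most two points.*
3. *The (OVP) has a minimizer, and $\mathcal D(K)=\min\{\int cz_q:\int qS_0\le K\}$.*

*The same statements hold for immediate campaigns, with $\Psi^0$ in place of $\Psi$. We then write $u_q^0$ and $z_q^0$.*

Thus different ages compete for the doses, but they have no conflict over the timing. In particular, the best timing for a given allocation does not depend on $c$.

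To compare the two problems, define

$$
\rho_\pi:=\inf\big\{\rho\ge1:\ \Psi^0(\rho L,q)\le\rho\,\Psi(L,q)\ \text{ for all }L>0,\ q\in[0,n]\big\}.\tag{1.6}
$$

**Theorem 3.** *For every allocation, $z_q^0\le\rho_\pi z_q$ on $\mathcal X$. Consequently,*

$$\mathcal D(K)\le\mathcal D^0(K)\le\rho_\pi\,\mathcal D(K).$$

*Moreover:*

1. *For each $\pi$, the supremum of $\mathcal D^0(K)/\mathcal D(K)$ over all stocks and all constant coefficients $S_0,I_0,\beta,\mu,c$ equals $\rho_\pi$.*
2. *We always have $\rho_\pi\le2$. The supremum of $\rho_\pi$ over all $\pi$ is $2$, even among laws with $n=1$ and $a_1/a_0$ constant.*
3. *If $n=1$ and $a_0\equiv1$, then $\rho_\pi\le10/9$.*

An early loss is passed on along chains of transmission, and one might expect a nearly critical or very heterogeneous kernel to amplify it without bound. Theorem 3 shows that no kernel does worse than a constant one.

The optimal schedule is explicit under the following further hypothesis.

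- **B** $n=1$ and $a_1=\varepsilon a_0$, where $\varepsilon\in[0,1]$ is a random variable independent of $a_0$, with $\mathbb P(\varepsilon<1)>0$.

The vaccine is *all-or-nothing* if $\varepsilon\in\{0,1\}$ almost surely. For $0\le l\le L$, a dose given at exposure $l$ saves its recipient from infection with probability

$$B(l,L):=\frac{H(L)-g(l,L)}{F(l)}.$$

**Theorem 4.** *Assume B. For $L>0$, the function $B(\cdot,L)$ has a unique maximizer $l_*(L)$, and $l_*(L)<L$. For each allocation $q$, exactly one campaign satisfies $N_\infty\le qS_0$ and $Z_\infty=z_q$ on $\mathcal X$. It gives each age with $q(x)>0$ all of its $q(x)S_0(x)$ doses at the single instant when*

$$\Lambda(t,x)=\min\big\{l_*(u_q(x)),\,F^{-1}(q(x))\big\}.$$

*Moreover:*

1. *$l_*(L)=0$ for $L\le1$.*
2. *If the vaccine is all-or-nothing, then $l_*\equiv0$ and $\rho_\pi=1$. Otherwise $l_*(L)>0$ for all large $L$, and $\rho_\pi>1$.*
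3. *If $a_0\equiv1$ and the vaccine is not all-or-nothing, then $l_*(L)=(L-L_*)_+$, where $L_*$ is the unique root of $\mathbb E[\varepsilon e^{(1-\varepsilon)L_*}]=1$. For constant $\varepsilon$,*
$$L_*=\frac{\ln(1/\varepsilon)}{1-\varepsilon}.$$

By Theorems 3 and 4, under B the equivalence between the (OVP) and the (IVP) found in [1] holds for all populations and stocks exactly when the vaccine is all-or-nothing.

**Remark 1.2.** For (1.1) with $0<\varepsilon<1$, the rule is as follows. Hold back the doses of an age class until the exposure it has yet to face is at most $L_*$, or until it has only as many susceptibles as doses, whichever comes first. Then give them all.

The delay can be long. Take $\mathcal X=[0,1]$, $S_0=\mu=1$, $\beta=R_0$, $\varepsilon=1/2$ and a very small constant $I_0$. For $R_0=3$, a small stock is best used when $S\approx0.24$. This is after the peak of the epidemic, which occurs at $S=1/3$.

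The gain can also be large. Let $u$ be the final exposure without vaccination. Linearizing (1.5) at $K=0$ shows that a pulse at level $l$ averts $KB(l,u)/(1-R_0e^{-u})+o(K)$ infections. For a small stock, optimal timing therefore averts about $1.36$ times as many infections as immediate vaccination when $R_0=3$, and about $3.3$ times as many when $R_0=5$. This ratio is unbounded as $R_0\to\infty$. The bound of Theorem 3 concerns the infections that occur.

We next consider doses that arrive gradually. For $n=1$, the number of doses used at age $x$ up to time $t$ is

$$N(t,x):=S_0(x)\int_{[0,t]}F(\Lambda(s,x))\,M_x(ds).$$

We say that $M'$ is **ahead of** $M$ if, for all $(t,x)$, either $N'(t,x)\ge N(t,x)$ or $M'_x([0,t])=1$. The second alternative means that nobody of age $x$ is left to vaccinate.

**Theorem 5.** *Assume B. If $M'$ is ahead of $M$, then*

$$Z'(t,x)\le\rho_\pi Z(t,x)\qquad\text{for all }t\ge0,\ x\in\mathcal X.$$

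*For each $\pi$, no smaller constant is valid for all populations and campaigns.*

Hence, whatever the delivery schedule, offering each dose on arrival to the age class for which it was intended loses at most a factor $\rho_\pi\le2$. See also Remark 2.1.

The last result gives necessary conditions on optimal allocations for the leaky vaccine of (1.1). Set $\varphi(L):=e^{-\varepsilon L}-e^{-L}$.

**Theorem 6.** *Let $n=1$, $a=(1,\varepsilon)$ with a constant $\varepsilon\in(0,1)$, and $K<\int S_0$. Let $q$ be an optimal allocation, let $u=u_q$, and let $\psi(x)$ be the right derivative of $\Psi(\cdot,q(x))$ at $u(x)$. There are $\lambda>0$ and a continuous solution $P\ge c$ of*

$$P(y)=c(y)+\int_{\mathcal X}\frac{\beta(x,y)}{\mu(y)}S_0(x)\psi(x)P(x)\,dx\tag{1.7}$$

*with the following property. Set $\Phi:=P\,\varphi(\min\{u,L_*\})$. For almost every $x$, age $x$ receives no dose if $\Phi(x)<\lambda$. If $\Phi(x)>\lambda$, all its remaining susceptibles are vaccinated when*

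$$\Lambda(t,x)=\Big(u(x)-\frac1\varepsilon\ln\frac{(1-\varepsilon)P(x)}{\lambda}\Big)_+.\tag{1.8}$$

*Suppose in addition that $c\equiv1$, that $\beta(x,y)=\beta(y)$, and that the level sets of $\beta/\mu$ have measure zero. Then $u$ is constant, and there are $\eta>0$ and $\xi>-1/\eta$ such that, up to a null set, the vaccinated ages are those with $\beta/\mu>\xi$. They are vaccinated when*

$$\Lambda(t)=\Big(u-L_*-\frac1\varepsilon\ln\frac{1+\eta\,\beta(x)/\mu(x)}{1+\eta\,\xi}\Big)_+.$$

**Remark 1.3.** In the last case, the priority given to large values of $\beta/\mu$ in [1, Theorem 4] persists. When $u>L_*$, the optimal campaign moves gradually down this priority list, although the whole stock is available from the start.

**Remark 1.4.** All our results use that past infections are observed, that protection does not wane, and that $a$ acts only on susceptibility. We do not compute the optimal allocation for a general kernel. Under gradual deliveries we prove the comparison of Theorem 5, but we do not identify the optimal campaign.

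## 2 Proofs of the results

We write $h(y):=1-e^{-y}$, so that $g=\mathbb E\,h(Y)$. The coefficients in (1.2) are non-negative and add up to $a_0$. Hence $g$ is continuous and non-decreasing in all its arguments. It is concave and $1$-Lipschitz in $L$, and $g(l,0)=0$. Since $Y$ is homogeneous of degree one and $h$ is concave,

$$g(\rho l,\rho L)\le\rho\,g(l,L)\qquad\text{for }\rho\ge1.\tag{2.1}$$

### 2.1 Existence of solutions and long-time behavior

Solving the last equation of (1.3) for $\int_0^tI$ turns the first one into

$$\Lambda(t,x)=\int_{\mathcal X}\int_0^t\beta(x,y)e^{-\mu(y)\tau}\big(I_0(y)+Z(t-\tau,y)\big)\,d\tau\,dy.\tag{2.2}$$

Let $\mathcal E$ be the set of continuous functions on $[0,\infty)\times\mathcal X$ that vanish at $t=0$, are non-decreasing in $t$, and are bounded by $\max\mathcal A(I_0+S_0)$.

A **rule** assigns to each $\Lambda\in\mathcal E$ a Borel function $Z_\Lambda$, non-decreasing in $t$, such that $0\le Z_\Lambda\le S_0$ and, for some constant $C$,

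$$|Z_\Lambda-Z_{\Lambda'}|(t,x)\le C\sup_{\tau\le t}|\Lambda-\Lambda'|(\tau,x).$$

**Proposition 2.1.** *For every rule, (2.2) with $Z=Z_\Lambda$ has a unique solution in $\mathcal E$. It is strictly increasing in $t$, and its limit is $\mathcal A(I_0+Z_\infty)$.*

*Proof.* The right-hand side of (2.2) maps $\mathcal E$ into itself. The set $\mathcal E$ is complete for the norm $\sup e^{-\gamma t}|\Lambda(t,x)|$, and in this norm the map has Lipschitz constant at most $C|\mathcal X|\,\|\beta\|_\infty/\gamma$. It is a contraction for large $\gamma$.

The term containing $I_0$ is strictly increasing in $t$, and the other term is non-decreasing. The limit follows by monotone convergence. ∎

*Proof of Theorem 1.* The second equation of (1.3) involves $\Lambda$ only through $\Lambda(t,x)$ and the numbers $\Lambda(\min\{s_j,t\},x)$. It defines a rule with $C=\max S_0$, so Proposition 2.1 applies. We recover $I\ge0$ as the time derivative of the non-decreasing function $\int_0^te^{-\mu\tau}(I_0+Z(t-\tau,\cdot))\,d\tau$. ∎

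Given a campaign, let $m_x$ be the image of $M_x$ under $s\mapsto\Lambda[s,x]$. Then

$$Z_\infty(x)=S_0(x)\int g(l,u(x))\,m_x(dl),\qquad N_\infty(x)=S_0(x)\int d(l)\,m_x(dl).\tag{2.3}$$

### 2.2 The optimization problem

We start with a comparison principle.

**Lemma 2.2.** *Let $\zeta(x,L)$ be bounded and Borel, non-decreasing and concave in $L\ge0$, with $\zeta(x,0)=0$. Set $Tw:=\mathcal A(I_0+\zeta(\cdot,w(\cdot)))$. If $w_1,w_2$ are bounded non-negative Borel functions with $w_1\le Tw_1$ and $w_2\ge Tw_2$, then $w_1\le w_2$. Moreover, $T$ has a unique bounded non-negative fixed point, and it is continuous and positive.*

*Proof.* Let $\delta:=\min\mathcal AI_0>0$. Since $w_2\ge\delta$, the number $\theta:=\sup w_1/w_2$ is finite. If $\theta>1$, monotonicity and concavity give

$$w_1\le T(\theta w_2)\le\theta\,Tw_2-(\theta-1)\mathcal AI_0\le\theta w_2-(\theta-1)\delta.$$

As $w_2$ is bounded, this contradicts the definition of $\theta$. This proves the comparison, and uniqueness follows.

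The iterates $T^k0$ increase to a fixed point. It is continuous and at least $\delta$, as is every function of the form $Tw$. ∎

**Lemma 2.3.** *The function $\Psi$ is non-decreasing and concave in $L$, and vanishes at $L=0$. It is non-increasing and convex in $q$, and $1$-Lipschitz in each variable. Problem (1.4) has a minimizer $\theta\delta_l+(1-\theta)\delta_{l'}$, where $(\theta,l,l')$ is a Borel function of $(L,q)$. The same holds for $\Psi^0$.*

*Proof.* The properties in $L$ pass from $g$ to the infimum. Monotonicity in $q$ is clear, and convexity follows by mixing measures.

If $l_1\ge L$, then $g(l,L)=H(L)$. If $l_1<L$, then $g(l,L)\ge1-p_1(l)$. In both cases $g(l,L)\ge H(L)-d(l)$. Hence $\Psi(L,q)\ge H(L)-q$ and $\Psi(L,0)=H(L)$. Together with convexity and monotonicity, this gives the Lipschitz bound in $q$.

The function $d$ is lower semi-continuous on the compact set $\Delta$. Therefore

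$$\Gamma:=\bigcup_{l\in\Delta}\,[d(l),n]\times[g(l,L),1]$$

is compact. It is connected, because all these rectangles contain $(n,1)$. For every $m$, the point $(\int d\,dm,\int g\,dm)$ lies in the convex hull of $\Gamma$, which is compact. By the Fenchel–Carathéodory theorem, every point in the convex hull of a connected planar set is a convex combination of two points of that set. So the infimum is attained by a measure of the stated form.

Finally, the tuples $(L,q,\theta,l,l')$ such that

$$\theta d(l)+(1-\theta)d(l')\le q,\qquad\theta g(l,L)+(1-\theta)g(l',L)\le\Psi(L,q)$$

form a closed set, with a non-empty compact section over each $(L,q)$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. Nothing changes if $\Delta$ is replaced by $\Delta^0$. ∎

*Proof of Theorem 2.* Lemmas 2.2 and 2.3 give the existence and uniqueness of $u_q$.

*Step 1. The lower bound.* Suppose that $N_\infty\le qS_0$. By (2.3), $m_x$ is admissible in (1.4), so $Z_\infty\ge S_0\Psi(u,q)$. By Theorem 1, $u$ is then a supersolution of (1.5). Hence $u\ge u_q$, and $Z_\infty\ge z_q$.

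*Step 2. Construction of the campaign.* Let $m_x$ be the minimizer given by Lemma 2.3 at $(u_q(x),q(x))$. Apply Proposition 2.1 to the rule

$$Z_\Lambda(t,x)=\zeta(x,\Lambda(t,x)),\qquad\zeta(x,L):=S_0(x)\int g(l,L)\,m_x(dl).\tag{2.4}$$

The limit of the solution $\Lambda$ satisfies $u=\mathcal A(I_0+\zeta(\cdot,u))$. So does $u_q$, by the choice of $m_x$. Lemma 2.2 gives $u=u_q$.

We now convert exposure levels into times. If $l_j<u_q(x)$, let $s_j$ be the unique time at which $\Lambda(s_j,x)=l_j$. Otherwise let $s_j=\infty$. Let $M_x$ be the image of $m_x$ under this map, which is Borel in $(l,x)$.

The vector $\Lambda[s,x]$ is obtained from $l$ by replacing the entries that are at least $u_q(x)$ by $\infty$. This leaves $g(l,L)$ unchanged for $L\le u_q(x)$, and it does not increase $d(l)$. Thus $\Lambda$ is the exposure of the campaign $M$, and $N_\infty\le qS_0$, $Z_\infty=z_q$.

*Step 3. Existence of an optimal allocation.* Steps 1 and 2 show that $\mathcal D(K)$ is the infimum of $\int cz_q$ under the constraint $\int qS_0\le K$. Let $q_k$ be a minimizing sequence. The functions $u_{q_k}$ are bounded and equicontinuous. Along a subsequence, $u_{q_k}\to u$ uniformly, while $q_k\rightharpoonup q$ and $z_{q_k}\rightharpoonup z$ weakly in $L^2$. Then $\int qS_0\le K$ and $u=\mathcal A(I_0+z)$.

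A continuous convex functional is weakly lower semi-continuous. So, for every Borel set $E$,

$$\int_Ez=\lim_k\int_ES_0\Psi(u,q_k)\ge\int_ES_0\Psi(u,q).$$

Hence $z\ge S_0\Psi(u,q)$ almost everywhere, and $u$ is a supersolution of (1.5). It follows that $z\ge z_q$ almost everywhere, so $q$ is optimal.

Since $\Lambda[s,x]=s$ for $s\in\Delta^0$, the same proof applies to immediate campaigns. ∎

### 2.3 The cost of vaccinating immediately

Fix $l\in\Delta$, and set $p_0=1$ and $p_{n+1}=0$. The numbers $p_j(l)$ are non-increasing in $j$. We imitate $l$ at time zero by giving exactly $j$ doses with probability $p_j(l)-p_{j+1}(l)$. This uses $d(l)$ doses on average, and the resulting risk is

$$g^0(l,L):=\sum_{j=0}^n\big(p_j(l)-p_{j+1}(l)\big)\,\mathbb E\,h(a_jL).$$

In (1.4), entries $l_j\ge L$ can be replaced by $\infty$ at no loss. Integrating against a minimizer, we see that $\rho_\pi\le\rho$ as soon as

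$$g^0(l,\rho L)\le\rho\,g(l,L)\quad\text{whenever }L>0\text{ and all finite entries of }l\text{ are less than }L.\tag{2.5}$$

**Lemma 2.4.** *Property (2.5) holds with $\rho=2$.*

*Proof.* Write $Y(r):=Y(l,r)$ and $G(r):=g(l,r)$. Set $l_0=0$, $l_{n+1}=\infty$, and $\alpha(r):=a_j$ for $l_j\le r<l_{j+1}$. Then $Y(r)=\int_0^r\alpha$, and the function

$$k(r):=\mathbb E\,h(2L\alpha(r))$$

is non-increasing with values in $[0,1]$.

Let $\omega$ be the probability measure on $[0,L]$ such that $\omega([0,r])=G(r)$ for $r<L$. It is the law of the exposure, capped at $L$, at which an independent copy of the individual is infected. Since $G$ is continuous and $G(0)=0$, we have $\omega(\{r\ge l_j\})=p_j(l)$. Hence

$$g^0(l,2L)=\int k\,d\omega.$$

Let $r_0$ maximize $G(r)-r/L$ on $[0,L]$. The maximum is non-negative and $G(L)<1$, so $r_0<L$. We have

$$\omega((r_0,r])\le\frac{r-r_0}{L}\qquad\text{for }r_0\le r\le L.$$

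For $r<L$, this is the maximality of $r_0$. For $r=L$, it follows from $G(r_0)\ge r_0/L$.

The superlevel sets of $k$ in $(r_0,L]$ are intervals with left endpoint $r_0$. Therefore

$$\int k\,d\omega\le G(r_0)+\frac1L\int_{r_0}^Lk(r)\,dr.$$

We apply Jensen's inequality, for the uniform measure on $[0,L]$, to the function $2L\alpha\mathbf 1_{(r_0,L]}$. Using the concavity of $h$ a second time, we obtain

$$g^0(l,2L)\le\mathbb E\Big[h(Y(r_0))+h\big(2Y(L)-2Y(r_0)\big)\Big]\le2\,\mathbb E\,h\Big(Y(L)-\tfrac12Y(r_0)\Big)\le2g(l,L).\qquad∎$$

*Proof of Theorem 3.* Lemma 2.4 gives $\rho_\pi\le2$. The function $\rho\mapsto\Psi^0(\rho L,q)/\rho$ is continuous and non-increasing. So the inequality in (1.6) holds for every $\rho\ge\rho_\pi$.

*Step 1. The bound for every kernel.* With $\rho=\rho_\pi$,

$$\mathcal A\big(I_0+S_0\Psi^0(\rho u_q,q)\big)\le\rho\,\mathcal A\big(I_0+S_0\Psi(u_q,q)\big)=\rho u_q.$$

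Lemma 2.2 gives $u_q^0\le\rho u_q$. Hence $z_q^0\le S_0\Psi^0(\rho u_q,q)\le\rho z_q$. The bound on $\mathcal D^0$ follows from Theorem 2.

*Step 2. Constant coefficients are the worst case.* There is nothing to prove if $\rho_\pi=1$. Otherwise let $1\le\rho<\rho_\pi$, and choose $L,q$ with $\Psi^0(\rho L,q)>\rho\Psi(L,q)$. Concavity of $H$ forces $q>0$. Take

$$\mathcal X=[0,1],\quad S_0=\mu=c=1,\quad I_0=i,\quad\beta=\frac{L}{i+\Psi(L,q)},\quad K=q.$$

Then $u_q=L$, so $\mathcal D(K)\le\Psi(L,q)$. For small $i>0$, we also have $\rho L\le\beta\,(i+\Psi^0(\rho L,q))$.

Consider any immediate campaign using at most $K$ doses. Its final exposure $u$ is constant. The measure $\int M_x\,dx$ is admissible in the definition of $\Psi^0(u,q)$, so $\int Z_\infty\ge\Psi^0(u,q)$. Thus $u\ge\beta\,(i+\Psi^0(u,q))$, and Lemma 2.2 gives $u\ge\rho L$. Therefore

$$\mathcal D^0(K)\ge\Psi^0(\rho L,q)>\rho\,\mathcal D(K).$$

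*Step 3. The factor 2 is sharp.* Let $n=1$. Then $d(l)=F(l)$, with $F(\infty)=0$, and $\Psi^0(L,q)=(1-q)H(L)+q\,g(0,L)$. Taking $q=F(l)$ in (1.6) gives

$$H(l)H(\rho L)+F(l)\,g(0,\rho L)\le\rho\,g(l,L)\qquad\text{for }\rho\ge\rho_\pi,\ 0\le l\le L.\tag{2.6}$$

Multiplying $a$ by a constant only rescales exposures, so we may ignore the normalization $\mathbb Ea_0=1$. Let $a_0=k^4$ with probability $\delta\in(0,1)$, and $a_0=1$ otherwise. Take $a_1=k^{-2}a_0$, $l=k^{-2}$ and $L=k$. For fixed $\rho$, as $k\to\infty$,

$$H(l)\to\delta,\qquad H(\rho L)\to1,\qquad g(0,\rho L)\to\delta,\qquad g(l,L)\to\delta.$$

The two sides of (2.6) tend to $\delta(2-\delta)$ and $\rho\delta$. If $\rho<2-\delta$, it follows that $\rho_\pi>\rho$ for large $k$. Since $\delta$ is arbitrary, the supremum is $2$.

*Step 4. The case $n=1$, $a_0\equiv1$.* Set $J(L):=h(L)-Lh'(L)=1-(1+L)e^{-L}\ge0$. We first check that

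$$\varepsilon e^{-\varepsilon L}-e^{-L}\le\tfrac1{10}J(L)\qquad\text{for }0\le\varepsilon\le1,\ L>0.\tag{2.7}$$

For $L\le1$ the left-hand side is non-positive. For $L\ge1$ we use $\varepsilon e^{-\varepsilon L}\le1/(eL)$, and it suffices to show that

$$\chi(L):=L+L(9-L)e^{-L}\ge10/e=3.678\ldots$$

For $L\ge9$ we have $\chi>8$. Since $\chi''=(-L^2+13L-20)e^{-L}$, the function $\chi$ is concave on $[1,L_1]$ and convex on $[L_1,9]$, where $L_1=(13-\sqrt{89})/2$. We have $\chi(5/2)>3.83$ and $|\chi'(5/2)|<0.006$, so the tangent at $5/2$ gives $\chi>3.79$ on $[L_1,9]$. Finally $\chi(1)>3.9$, and concavity gives $\chi>3.79$ on $[1,L_1]$. This proves (2.7).

We now prove (2.5) with $\rho=10/9$. The case $l=\infty$ follows from concavity, so let $l<L$ and $v:=e^{-l}$. Both sides of (2.5) are linear in the law of $a_1$, so we may assume that $a_1=\varepsilon$ is constant. At the point $(l,L)$,

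$$g=1-v^{1-\varepsilon}e^{-\varepsilon L},\qquad g^0=v\,h(\varepsilon L)+(1-v)h(L).$$

We use $v^{1-\varepsilon}\le(1-\varepsilon)v+\varepsilon$, then (2.7), and then $g^0-L\partial_Lg^0=vJ(\varepsilon L)+(1-v)J(L)$. This gives

$$g^0-g\le(1-v)(\varepsilon e^{-\varepsilon L}-e^{-L})\le\tfrac1{10}(1-v)J(L)\le\tfrac1{10}\big(g^0-L\partial_Lg^0\big).$$

By concavity of $g^0$ in $L$,

$$g\ge\tfrac9{10}\big(g^0+\tfrac L9\,\partial_Lg^0\big)\ge\tfrac9{10}\,g^0\big(l,\tfrac{10}9L\big).\qquad∎$$

We do not claim that $10/9$ is optimal. For $a=(1,1/4)$, $l=0.6$, $L=3.4$ and $\rho=1.045$, the two sides of (2.6) are $0.7613\ldots$ and $0.7602\ldots$. So the best constant in Theorem 3(3) exceeds $1.045$.

### 2.4 The timing of a single dose

In this section and the next we assume B. Let $f:=-F'$, so that $f(0)=1$. Fix $L>0$. For $0\le l\le L$ we have $g(l,L)=\mathbb E\,H(l+\varepsilon(L-l))$. Define

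$$\sigma(l):=\frac{\partial_lg(l,L)}{f(l)}=\mathbb E\Big[(1-\varepsilon)\frac{f(l+\varepsilon(L-l))}{f(l)}\Big],\qquad W(l):=H(L)-g(l,L)-F(l)\sigma(l).$$

**Lemma 2.5.** *There is $l_*\in[0,L)$ such that $W>0$ on $[0,l_*)$ and $W<0$ on $(l_*,L]$. The function $B(\cdot,L)$ is strictly increasing on $[0,l_*]$ and strictly decreasing on $[l_*,L]$. If the vaccine is all-or-nothing, then $l_*=0$. Otherwise $\sigma$ is strictly increasing.*

*Proof.* Direct computation gives

$$\partial_lB=fW/F^2,\qquad W'=-F\sigma',\qquad W(L)=-F(L)\,\mathbb E(1-\varepsilon)<0.$$

For an all-or-nothing vaccine, $\sigma$ is constant, so $W$ is a negative constant.

In general, $f(l)=\mathbb E[a_0e^{-a_0l}]$ is log-convex by the Cauchy–Schwarz inequality. So $\kappa:=-f'/f$ is positive and non-increasing, and

$$\frac{d}{dl}\ln\frac{f(l+\varepsilon(L-l))}{f(l)}=\kappa(l)-(1-\varepsilon)\,\kappa(l+\varepsilon(L-l))\ge\varepsilon\kappa(l).$$

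If $\mathbb P(0<\varepsilon<1)>0$, it follows that $\sigma'>0$. Then $W$ is strictly decreasing, and the lemma follows. ∎

**Lemma 2.6.** *Let $0<q\le1$, $\hat l:=\min\{l_*,F^{-1}(q)\}$ and $\theta:=q/F(\hat l)$. The unique minimizer of (1.4) is $\hat m:=\theta\delta_{\hat l}+(1-\theta)\delta_\infty$. In particular, $\Psi(L,q)=H(L)-qB(\hat l,L)$.*

*Proof.* For $\lambda>0$ and $l\in[0,\infty]$, set $R(l):=g(l,L)+\lambda F(l)$. Then

$$R(l)=H(L)+F(l)\big(\lambda-B(l,L)\big)\ \text{ on }[0,L],\qquad R>H(L)\ \text{ on }[L,\infty),\qquad R(\infty)=H(L).\tag{2.8}$$

If $\hat l=l_*$, take $\lambda=B(l_*,L)>0$. The minimizers of $R$ are then exactly $l_*$ and $\infty$.

If $\hat l<l_*$, then $\theta=1$ and $\sigma$ is strictly increasing. Take $\lambda=\sigma(\hat l)>0$. On $[0,L]$ we have $R'=f\,(\sigma-\lambda)$, and $R(\hat l)=H(L)-W(\hat l)<H(L)$. So $\hat l$ is the only minimizer of $R$.

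In both cases, every admissible $m$ satisfies

$$\int g\,dm\ge\int R\,dm-\lambda q\ge\min R-\lambda q=\int g\,d\hat m.$$

Equality requires that $m$ be carried by the minimizers of $R$ and that $\int F\,dm=q$. This forces $m=\hat m$. ∎

*Proof of Theorem 4.* Let a campaign satisfy $N_\infty\le qS_0$ and $Z_\infty=z_q$. Its final exposure is $u_q$, and by (2.3) each $m_x$ minimizes (1.4) at $(u_q(x),q(x))$. So $m_x$ is given by Lemma 2.6 when $q(x)>0$, and $m_x=\delta_\infty$ when $q(x)=0$.

The exposure is then the unique solution for the rule (2.4). As it is strictly increasing in time, it determines $M_x$ from $m_x$. This proves uniqueness and the description of the campaign.

By Lemma 2.5, $l_*(L)>0$ if and only if

$$W(0)=\mathbb E\big[F(\varepsilon L)-(1-\varepsilon)f(\varepsilon L)\big]-F(L)>0.$$

Convexity of $F$ gives $F(\varepsilon L)-F(L)\le(1-\varepsilon)L\,f(\varepsilon L)$. Hence $W(0)\le0$ for $L\le1$, which proves (1).

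For an all-or-nothing vaccine, $l_*\equiv0$. Then $\Psi=\Psi^0$ and $\rho_\pi=1$. Suppose now that $\mathbb P(0<\varepsilon<1)>0$, and let $\underline a>0$ be a lower bound for $a_0$. Log-convexity of $F$ gives $f\le F$. Therefore

$$W(0)\ge\mathbb E[\varepsilon F(\varepsilon L)]-F(L)\ge F(L)\Big(\mathbb E\big[\varepsilon e^{\underline a(1-\varepsilon)L}\big]-1\Big),$$

which is positive for large $L$. For such $L$ and $0<q<1$, Lemma 2.6 gives $\Psi(L,q)<\Psi^0(L,q)$. So $\rho_\pi>1$, which proves (2).

If $a_0\equiv1$, then $W(l)=e^{-L}\big(\mathbb E[\varepsilon e^{(1-\varepsilon)(L-l)}]-1\big)$. This proves (3). ∎

### 2.5 Gradual deliveries

**Lemma 2.7.** *Let $M'$ be ahead of $M$, and let $\rho\ge\rho_\pi$. If $\Lambda'(\cdot,x)\le\rho\Lambda(\cdot,x)$ on $[0,t]$, then $Z'(t,x)\le\rho Z(t,x)$.*

*Proof.* We omit $x$, divide $Z,Z',N,N'$ by $S_0(x)$, and assume $t>0$. Let $t_0$ be the first time $s\le t$ at which $M'([0,s])=1$, or $t_0=t$ if there is none. Set

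$$L:=\Lambda(t),\qquad b:=\Lambda(t_0),\qquad\gamma:=g(\rho b,\rho L).$$

*Step 1. Matching the doses.* For $0<y\le N(t_0)$, let $s(y):=\min\{s:N(s)\ge y\}$ and $l_y:=\Lambda(s(y))$. For every bounded Borel function $\phi$,

$$\int_{[0,t_0]}\phi(\Lambda(s))\,M(ds)=\int_0^{N(t_0)}\frac{\phi(l_y)}{F(l_y)}\,dy.$$

Define $s'(y)$ and $l'_y$ from $M'$ in the same way, and let $y_0:=\min\{N(t_0),N'(t_0)\}$.

We have $N'\ge N$ on $[0,t_0)$. For $y\le y_0$, this gives $s'(y)\le s(y)$, and hence $l'_y\le\rho l_y$. For $y_0<y\le N(t_0)$, it gives $s(y)=t_0$, and hence $l_y=b$.

Let $\omega(dy):=dy/F(l_y)$ on $(0,y_0]$. Its total mass $|\omega|$ is at most $1$. Since $g$ is non-decreasing in its first argument,

$$Z(t)\ge\int g\big(\Lambda(\min\{s,t_0\}),L\big)\,M(ds)=(1-|\omega|)\,g(b,L)+\int g(l_y,L)\,\omega(dy).\tag{2.9}$$

By the choice of $t_0$, we have $Z'(t)=\int g(\Lambda'(\min\{s,t_0\}),\Lambda'(t))\,M'(ds)$. Replacing $\Lambda'(t)$ by $\rho L$ increases the integrand, which remains at most $\gamma$. Keeping only the doses $y\le y_0$, we obtain

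$$Z'(t)\le\gamma-\int_0^{y_0}\frac{\gamma-g(l'_y,\rho L)}{F(l'_y)}\,dy=(1-|\omega|)\,\gamma+\int Q(l_y,l'_y)\,\omega(dy),\tag{2.10}$$

where

$$Q(l,l'):=\gamma-\frac{F(l)}{F(l')}\big(\gamma-g(l',\rho L)\big).$$

*Step 2. Comparison for one dose.* By (2.1), $\gamma\le\rho g(b,L)$. In view of (2.9) and (2.10), it remains to prove that $Q(l,l')\le\rho g(l,L)$ when $l\le b$ and $l'\le\rho l$.

If $l'\ge l$, then $F(l)/F(l')\ge1$. Hence $Q\le g(l',\rho L)\le g(\rho l,\rho L)\le\rho g(l,L)$.

If $l'<l$, the coefficient of $\gamma$ in $Q$ is positive, and $\gamma\le H(\rho L)$. By Lemma 2.5, the minimum of $B(\cdot,\rho L)$ on $[0,l]$ is attained at an endpoint. Therefore

$$Q\le H(\rho L)-F(l)B(l',\rho L)\le\max\big\{g(l,\rho L),\ H(l)H(\rho L)+F(l)\,g(0,\rho L)\big\}.$$

The first term is at most $\rho g(l,L)$ by concavity, and so is the second by (2.6). ∎

*Proof of Theorem 5.* Fix $\rho>\rho_\pi$, so that $\rho>1$. Let $\Lambda_0$ be the term containing $I_0$ in (2.2). For small $t$, it is bounded below by a positive multiple of $t$, uniformly in $x$. Since $Z'\le S_0\Lambda'=O(t)$, we have $\Lambda'=\Lambda_0+O(t^2)$, while $\Lambda\ge\Lambda_0$. Hence $\Lambda'\le\rho\Lambda$ on $[0,t_1]\times\mathcal X$ for some $t_1>0$.

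Suppose that there is a largest such $t_1<\infty$. Lemma 2.7 gives $Z'\le\rho Z$ up to time $t_1$. By (2.2),

$$\Lambda'(t_1,\cdot)\le\rho\Lambda(t_1,\cdot)-(\rho-1)\Lambda_0(t_1,\cdot).$$

By continuity and compactness of $\mathcal X$, the inequality $\Lambda'\le\rho\Lambda$ extends beyond $t_1$, a contradiction. So it holds at all times, and $Z'\le\rho Z$. We conclude by letting $\rho$ decrease to $\rho_\pi$.

Finally, the immediate campaign that gives $N_\infty(x)$ doses to age $x$ is ahead of $M$. Theorem 3(1) therefore shows that $\rho_\pi$ cannot be lowered. ∎

**Remark 2.1.** One can always advance doses in a prescribed way. Let $O(t,x)$ be a cumulative offer of doses that is Borel, non-decreasing and right-continuous in $t$, with $N\le O\le S_0$. Set

$$M'_x([0,t])=\min\Big\{1,\int_{[0,t]}\frac{O(ds,x)}{S_0(x)F(\Lambda'(s,x))}\Big\}.$$

On $[0,t]$, this distribution function depends on $\Lambda'$ in a Lipschitz way for the uniform norm. The integrand in (1.3) takes values in $[0,1]$, is monotone in $s$, and is constant for $s\ge t$. We thus obtain a rule, and Proposition 2.1 yields a campaign that uses each dose when it is offered, until nobody is left to vaccinate. This campaign is ahead of $M$.

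### 2.6 Qualitative properties of optimal allocations

*Proof of Theorem 6.* Here $B(l,L)=\varphi(L-l)$ and $\sigma(l)=(1-\varepsilon)e^{-\varepsilon(L-l)}$. In particular, $\Phi=P\max_lB(l,u)$.

*Step 1. Construction of $P$.* Concavity gives $\psi u\le\Psi(u,q)$. Hence $\mathcal A(S_0\psi u)\le u-\mathcal AI_0\le\vartheta u$ for some $\vartheta<1$. Let $\mathcal A^*$ be the adjoint of $\mathcal A$, and set $P_0:=c$ and $P_{k+1}:=\mathcal A^*(S_0\psi P_k)$. Then

$$\int S_0\psi uP_{k+1}\le\vartheta\int S_0\psi uP_k,\qquad\|P_{k+1}\|_\infty\le C\int S_0\psi uP_k.$$

So $P:=\sum_kP_k$ converges uniformly. It is continuous and solves (1.7).

*Step 2. A minimum principle.* Let $q'$ be an allocation with $\int q'S_0\le K$. For $0<\theta<1$, let $u_\theta$ and $z_\theta$ be associated with the allocation $(1-\theta)q+\theta q'$. Convexity of $\Psi$ in $q$ and concavity in $L$ give

$$z_\theta-z_q\le S_0\psi\,\mathcal A(z_\theta-z_q)+\theta S_0\big(\Psi(u_\theta,q')-\Psi(u_\theta,q)\big).$$

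We multiply by $P$ and integrate. By (1.7) and the optimality of $q$,

$$0\le\int c\,(z_\theta-z_q)\le\theta\int PS_0\big(\Psi(u_\theta,q')-\Psi(u_\theta,q)\big).$$

As $\theta\to0$, $u_\theta\to u$ uniformly, by equicontinuity and uniqueness in (1.5). Thus $q$ minimizes the convex functional $q'\mapsto\int PS_0\Psi(u,q')$ under the constraint $\int q'S_0\le K$.

This constraint is strict at $q'=0$, so there is a Lagrange multiplier $\lambda\ge0$. For almost every $x$, the number $q(x)$ then minimizes $r\mapsto P(x)\Psi(u(x),r)+\lambda r$ on $[0,1]$. Since $\Psi(u,F(l))\le g(l,u)$ for every $l$, the measure $m_x$ of the optimal campaign is carried by the minimizers of

$$l\in[0,\infty]\ \longmapsto\ P(x)\,g(l,u(x))+\lambda F(l).$$

If $\lambda=0$, the only minimizer is $l=0$. Then $q=1$ almost everywhere, which contradicts $K<\int S_0$. Hence $\lambda>0$.

*Step 3. Conclusion.* We use (2.8) with $\lambda/P(x)$ in place of $\lambda$. If $\Phi(x)<\lambda$, the only minimizer is $l=\infty$. If $\Phi(x)>\lambda$, the minimizers lie in $[0,u(x))$, where the derivative is

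$$e^{-l}\big((1-\varepsilon)P(x)e^{-\varepsilon(u(x)-l)}-\lambda\big).$$

There is therefore a unique minimizer, given by (1.8), and $m_x$ is the Dirac mass at that point.

Suppose finally that $c\equiv1$ and $\beta(x,y)=\beta(y)$. Then $\Lambda$ and $u$ do not depend on $x$, and (1.7) reads $P=1+\eta\beta/\mu$ with $\eta=\int S_0\psi P$. The concave function $\Psi(\cdot,q(x))$ satisfies $1-e^{-\varepsilon L}\le\Psi<1$ for all $L$, so its right derivative never vanishes. Hence $\eta>0$.

Define $\xi$ by $(1+\eta\xi)\,\varphi(\min\{u,L_*\})=\lambda$. Then $\{\Phi>\lambda\}=\{\beta/\mu>\xi\}$, and the set $\{\Phi=\lambda\}$ has measure zero. If $u\le L_*$, all doses are given at time zero by Theorem 4, in agreement with the stated formula. If $u>L_*$, the formula follows from (1.8) and the identity $\varphi(L_*)=(1-\varepsilon)e^{-\varepsilon L_*}$. ∎
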